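# How much of the generalization property does α-protection retain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on t-closeness passes from the most specific itemsets of a table to all the others. A bound on α-protection does not, because of Simpson's paradox. We ask what follows if the risk difference is at most $\alpha$ in absolute value in every context that leaves at most $k$ of the $n$ attributes free. For independent attributes, the worst-case overall covariance between group and decision is $\exp(-\Theta(\frac kn\min\{k,\ln\frac1\alpha\}))$, up to constant factors. For $k=\lfloor\delta n\rfloor$, as $n\to\infty$ and then $\alpha\to0$, this worst case decays as a power of $\alpha$ with exact exponent $\frac2\pi\arcsin\frac{\delta}{2-\delta}$. For dependent attributes, with $\alpha=0$ and disjunctive items allowed, the overall correlation is at most $2\exp(-2k/\sqrt{\kappa n})$, where $\kappa$ is the Poincaré constant of the attributes. The scale $\sqrt{\kappa n}$ is optimal.

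**Keywords.** Non-discrimination, α-protection, generalization property, Simpson's paradox.

## 1 Introduction

Data anonymization and discrimination analysis both impose conditions on groups of similar individuals. In t-closeness [13], each group must resemble the whole table in the distribution of a sensitive attribute. In α-protection [19], within each context, protected individuals must not receive negative decisions much more often than the others. Ruggieri [18] proved that the first condition implies the second. He also identified a basic difference between them. t-closeness has the *generalization property*: once it holds for the groups that fix every attribute, it holds for all coarser groups. α-protection lacks this property, by Simpson's paradox, and so its definition quantifies over all contexts.

That counterexample assumes protection only where *every* attribute is fixed. Often somewhat more is known:

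- A bank rejects women more often than men. It replies that rejection rates are equal among identical applicants, and remain equal when any few attributes are ignored. How many attributes can "a few" be before the two claims become incompatible?
- A data owner has bounded the risk difference in all fairly specific contexts. A recipient then aggregates the table much further. How much discrimination can appear?

Call the number of attributes that a context leaves free its *height*. Both cases ask *up to what height a Simpson's paradox can stay hidden*. With no assumption on the $n$ attributes, the answer is $n-1$ (Ex. 4). We show that it is much smaller when the attributes are not strongly dependent.

For independent attributes, exact parity up to height $k$ bounds the overall correlation between group and decision by $(e^{k^2/n}-1)^{-1/2}$. A disparity of fixed size must therefore show at height $O(\sqrt n)$. For independent attributes and a two-sided threshold $\alpha>0$, we determine the worst case up to constants, and we find the exact exponent of $\alpha$ when $k$ is a fixed fraction of a large $n$. One-sided protection generalizes far less: a small bound then needs heights close to $n$. Finally, for arbitrary attributes with Poincaré constant $\kappa$, exact parity (disjunctive items included) generalizes from heights of order $\sqrt{\kappa n}$, and this order is optimal. None of the results restricts how the group or the decision depends on the attributes.

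Sect. 2 sets up notation. Sect. 3 proves the bounds for independent attributes, and Sect. 4 shows that they are sharp. Dependent attributes are treated in Sect. 5. Sect. 6 discusses earlier work and the sources of our tools, and Sect. 7 concludes. Appendix A contains a probabilistic construction.

## 2 Preliminaries

We use the setting of [18]. A table has $n$ potentially non-discriminatory (PND) attributes with finite domains, a binary group attribute, and a binary decision. Draw a tuple uniformly at random, and let $X=(X_1,\dots,X_n)$ be its PND values. Put $G=1$ if the tuple is protected and $D=1$ if its decision is negative, and give these variables the value $-1$ otherwise. Every distribution of $(X,G,D)$ with rational probabilities comes from a table. The attributes are *independent* if $X_1,\dots,X_n$ are.

An *itemset* $\mathbf B$ is a conjunction of items $X_i=v$ over distinct PND attributes. Its cover, or *context*, is the set of tuples satisfying it, which we assume non-empty. The empty itemset $\emptyset$ covers the whole table. *Disjunctive items* $X_i\in V$ are allowed only where we say so. They add nothing for binary attributes.

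**Definition 1.** The *height* of an itemset is the number of PND attributes that it does not fix to a single value.

In a context, let $q$ be the share of protected tuples. Let $p_1$, $p_2$ and $p$ be the rates of negative decisions among protected, unprotected and all tuples. The *risk difference* is $RD=p_1-p_2$. We use two rescalings of it.

**Definition 2.** The *balanced difference* and the *correlation* of $\mathbf B$ are
$$BD(\mathbf B)=\mathrm{Cov}(G,D\mid\mathbf B)=4q(1-q)\,RD(\mathbf B),\qquad \varphi(\mathbf B)=\sqrt{\frac{q(1-q)}{p(1-p)}}\;RD(\mathbf B).$$
Both are taken to be $0$ if $G$ or $D$ is constant on the context.

Thus $|BD|\le|\varphi|\le1$ and $|BD|\le|RD|$, with $BD=RD$ for groups of equal size.

**Definition 3.** Let $\alpha\in[0,1]$. A table is *$(\alpha,k)$-protective* if $|RD(\mathbf B)|\le\alpha$ for every itemset of height at most $k$ whose context contains both groups. It is *one-sidedly $(\alpha,k)$-protective* if $RD(\mathbf B)\le\alpha$ for those itemsets.

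We assume $1\le k<n$ throughout. The definition of α-protection in [18] is one-sided, while the bound derived there from t-closeness is two-sided. That paper also assigns a value of $RD$ to contexts with a single group, to capture tokenism. This convention does not affect our results. The upper bounds require nothing of such contexts, and our examples contain none.

We state upper bounds for the whole table. They apply to any context of height $m>k$ by regarding its cover as a table with $m$ attributes. Covers inherit independence.

**Example 4.** Fix any rational distribution of $X$, two disjoint sets $Y,Z$ of its values, and a rational $\eta\in(0,\frac12)$. Let the decision be positive exactly when $X\in Y$. Let an individual be protected with probability $1-\eta$ if $X\in Z$, and $\eta$ otherwise. Then $D=1-2\cdot\mathbf 1_Y$ and $\mathbb E[G\mid X]=(1-2\eta)(2\cdot\mathbf 1_Z-1)$. Hence, also for itemsets with disjunctive items,
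$$BD(\mathbf B)=4(1-2\eta)\Pr[Y\mid\mathbf B]\,\Pr[Z\mid\mathbf B].\tag{1}$$
If $Y$ and $Z$ are at Hamming distance greater than $k$, no context of height at most $k$ meets both, so the table is $(0,k)$-protective. For instance, let all attributes be copies of one fair bit, with $Y$ and $Z$ the two values of $X$. The table is $(0,n-1)$-protective, and yet $RD(\emptyset)=1-2\eta$. Some assumption on the attributes is therefore necessary.

## 3 Independent attributes

### 3.1 Average discrimination at a given height

For $T\subseteq\{1,\dots,n\}$, write $X_{-T}$ for the attributes outside $T$. Define
$$\Gamma_m=\binom nm^{-1}\sum_{|T|=m}\mathbb E\,\mathrm{Cov}(G,D\mid X_{-T}).$$
This is a weighted average of $BD$ over the contexts of height $m$. Hence $|\Gamma_m|\le1$, and an $(\alpha,k)$-protective table has $|\Gamma_m|\le\alpha$ for $m\le k$. A random set of $m$ attributes misses a given set of $j$ attributes with probability
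$$h_m(j)=\binom{n-j}{m}\Big/\binom nm=\binom{n-m}{j}\Big/\binom nj .$$

**Lemma 5.** *For a table with independent attributes, there are reals $w_1,\dots,w_n$ with $\sum_j|w_j|\le\sqrt{\mathrm{Var}\,G\;\mathrm{Var}\,D}\le1$ such that*
$$\Gamma_m=BD(\emptyset)-\sum_{j=1}^n w_jh_m(j)\qquad(0\le m\le n).$$

*Proof.* Let $u=\mathbb E[G\mid X]$ and $v=\mathbb E[D\mid X]$. Take their Hoeffding–Efron–Stein decompositions $u=\sum_Su_S$ and $v=\sum_Sv_S$ over subsets $S$ of the attributes [6]. Components with different indices are orthogonal, $u_\emptyset=\mathbb Eu$, and $\mathbb E[u\mid X_{-T}]=\sum_{S\cap T=\emptyset}u_S$. The same holds for $v$. The law of total covariance gives
$$BD(\emptyset)=\mathbb E\,\mathrm{Cov}(G,D\mid X_{-T})+\sum_{S\ne\emptyset,\ S\cap T=\emptyset}\mathbb E[u_Sv_S].$$
Average over $|T|=m$ and put $w_j=\sum_{|S|=j}\mathbb E[u_Sv_S]$. By Cauchy–Schwarz, $\sum_j|w_j|\le\sqrt{\mathrm{Var}\,u\;\mathrm{Var}\,v}\le\sqrt{\mathrm{Var}\,G\;\mathrm{Var}\,D}$. □

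### 3.2 Exact parity

**Theorem 6.** *A $(0,k)$-protective table with independent attributes satisfies*
$$\varphi(\emptyset)^2\;\le\;\left(\binom{n+k+1}{k+1}\Big/\binom{n}{k+1}-1\right)^{-1}\le\;\frac1{e^{k^2/n}-1}.$$

*Proof.* As a function of $j$, $h_m(j)$ is a polynomial of degree exactly $m$, with $h_m(0)=1$. Since $\Gamma_0=\dots=\Gamma_k=0$, Lemma 5 and linearity give
$$r(0)\,BD(\emptyset)=\sum_{j=1}^nw_j\,r(j)\tag{2}$$
for every polynomial $r$ of degree at most $k$.

For $m<n$, the discrete Chebyshev polynomials are $t_m(x)=m!\,\Delta^m\big[\binom xm\binom{x-n}m\big]$, where $\Delta$ is the forward difference. They are orthogonal on $\{0,\dots,n-1\}$, with squared norms [22, §2.8]
$$N_m=\frac{n(n^2-1^2)\cdots(n^2-m^2)}{2m+1}.$$
The bracket vanishes at $x=0,\dots,m-1$, so $t_m(-1)=(-1)^m(n+1)\cdots(n+m)$. Choose
$$r(j)=\sum_{m=0}^k\frac{t_m(-1)\,t_m(j-1)}{N_m},\qquad\text{and put}\quad\Lambda=\sum_{m=0}^k\frac{t_m(-1)^2}{N_m}.$$
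Then $r(0)=\Lambda$, and $\sum_{j=1}^nr(j)^2=\Lambda$ by orthogonality. So $|r(j)|\le\sqrt\Lambda$ for $1\le j\le n$, and (2) yields $\varphi(\emptyset)^2\le1/\Lambda$.

Let $Q_m=\binom{n+m}m/\binom nm$, so that $Q_0=1$ and $Q_{m+1}=Q_m\frac{n+m+1}{n-m}$. Then
$$\frac{t_m(-1)^2}{N_m}=\frac{2m+1}{n-m}\,Q_m=Q_{m+1}-Q_m .$$
Hence $\Lambda=Q_{k+1}-1$, which is the first bound. For the second, apply $\ln\frac{1+y}{1-y}\ge2y$ with $y=\frac{2m+1}{2n+1}$ and sum over $m\le k$. This gives $\ln Q_{k+1}\ge(k+1)^2/(n+\frac12)\ge k^2/n$. □

For example, with 12 independent attributes, parity up to height 8 forces $|\varphi(\emptyset)|<0.028$. With 100 independent attributes, parity up to height 30 forces $|\varphi(\emptyset)|<0.009$.

### 3.3 Positive thresholds

For $\alpha>0$, identity (2) acquires errors that the coefficients of $r$ may amplify. We use analytic continuation instead. For $\delta\in(0,1)$, define
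$$\omega(\delta)=\frac2\pi\arcsin\frac{\delta}{2-\delta}.$$
This function increases from $0$ to $1$, and $\omega(\delta)\ge\delta/\pi$.

**Theorem 7.** *An $(\alpha,k)$-protective table with independent attributes satisfies, for every $\delta\in(0,1)$,*
$$|BD(\emptyset)|\le2\,\big(\alpha+\Pr[\mathrm{Bin}(n,\delta)>k]\big)^{\omega(\delta)}.$$

*Proof.* Let $\beta=\alpha+\Pr[\mathrm{Bin}(n,\delta)>k]$. By Lemma 5 and the binomial theorem,
$$F(\rho):=\sum_{m=0}^n\binom nm(1-\rho)^m\rho^{n-m}\,\Gamma_m=BD(\emptyset)-\sum_{j=1}^nw_j\rho^j .$$
The first expression gives $|F|\le\beta$ on the interval $[1-\delta,1]$. The second gives $|F|\le2$ on the closed complex unit disc, and $F(0)=BD(\emptyset)$.

Put $a=\delta/(2-\delta)$ and $\rho(z)=(\sin z-a)/(\sin z+a)$. On the strip $0\le\mathrm{Re}\,z\le\pi/2$ we have $\mathrm{Re}\sin z\ge0$. So $F(\rho(z))$ is holomorphic and bounded by 2 there. On the line $\mathrm{Re}\,z=\pi/2$, $\sin z$ is real and at least 1, so $\rho(z)\in[1-\delta,1)$ and $|F(\rho(z))|\le\beta$. Finally, $\rho(\arcsin a)=0$. Hadamard's three-lines theorem at $z=\arcsin a$ gives $|F(0)|\le2^{1-\omega(\delta)}\beta^{\omega(\delta)}$. □

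### 3.4 One-sided protection

If favoritism towards the protected group is left unconstrained, we obtain only a linear bound.

**Theorem 8.** *A one-sidedly $(\alpha,k)$-protective table with independent attributes satisfies $BD(\emptyset)\le\alpha+1-k/n$.*

*Proof.* We have $\Gamma_k\le\alpha$, and $0\le h_k(j)\le h_k(1)=1-k/n$ for $1\le j\le n$. Apply Lemma 5 with $m=k$. □

## 4 Sharpness of the bounds

Let $W(n,k,\alpha)$ be the supremum of $|BD(\emptyset)|$ over all $(\alpha,k)$-protective tables with $n$ independent attributes, on any finite domains.

### 4.1 Binary attributes

**Theorem 9.** *(i) There are absolute constants $c,C>0$ such that, with $L=\min\{k,\ln(1/\alpha)\}$,*
$$c\,e^{-CkL/n}\;\le\;W(n,k,\alpha)\;\le\;4\,e^{-kL/(38n)}.$$
*(ii) If $k/\sqrt n\to\infty$ and $k/n\to0$, the supremum of $|\varphi(\emptyset)|$ over $(0,k)$-protective tables with independent attributes is $\exp(-(1+o(1))k^2/(2n))$.*

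*Both lower bounds hold already for uniform binary attributes.*

*Proof.* (i) Apply Thm. 7 with $\delta=k/(2n)$. The Chernoff bound gives $\Pr[\mathrm{Bin}(n,\delta)>k]\le e^{-k/6}$. Since $\alpha+e^{-k/6}\le2e^{-L/6}$, $\omega(\delta)\ge k/(2\pi n)$ and $12\pi<38$, the upper bound follows.

For the lower bound, let $M_m$ denote a sum of $m$ independent uniform signs. We need the standard estimate
$$\Pr[M_n\ge s]\ge e^{-C_0(1+s^2/n)}\qquad(0<s\le n),\tag{3}$$
with $C_0$ absolute. To verify it, note that $c_0=\inf_{m\ge1}\Pr[M_m\ge\sqrt m]$ is positive by the central limit theorem. Let $l=\lceil2s^2/n\rceil$. If $l\le n$, split the signs into $l$ blocks of size at least $n/(2l)$. With probability at least $c_0^l$, their total is at least $\sqrt{nl/2}\ge s$. If $l>n$, use $\Pr[M_n=n]=2^{-n}\ge2^{-2s^2/n}$.

Now use Ex. 4 with $X$ uniform on $\{-1,1\}^n$, $\eta=\frac14$, and
$$Y=\Big\{\sum_ix_i\ge s\Big\},\qquad Z=\Big\{\sum_ix_i\le-s\Big\},\qquad s=\min\Big\{k+1,\sqrt{2k\ln(3/\alpha)}\Big\}.$$
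Consider a context of height $m\le k$. According to the sign of the sum of its fixed values, one of $Y,Z$ has conditional probability at most $\Pr[M_m\ge s]$. This is $0$ if $s=k+1$. Otherwise it is at most $e^{-s^2/(2k)}=\alpha/3$, by Hoeffding's inequality. As $q\in[\frac14,\frac34]$, (1) gives $0\le RD\le\frac83\cdot\frac\alpha3\le\alpha$. So the table is $(\alpha,k)$-protective. On the other hand, $BD(\emptyset)=2\Pr[M_n\ge s]^2$ and $s^2\le4kL+3k$, so (3) gives the lower bound.

(ii) The upper bound is Thm. 6. For the lower bound, take $s=k+1$ in the same construction and put $y=\Pr[M_n\ge k+1]$. The table is $(0,k)$-protective for every $\eta$. By (1), $\varphi(\emptyset)\to y/(1-y)$ as $\eta\to0$. In the stated range, the moderate deviation estimate for the binomial distribution gives $\ln y\sim-k^2/(2n)$. □

So, for independent attributes, the guarantee tends to zero exactly when both $k/\sqrt n$ and $(k/n)\ln(1/\alpha)$ tend to infinity. The tables in the lower bound are ordinary ones. The benefit goes to individuals with a high additive score, and the protected group is over-represented among low scores.

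### 4.2 Large domains

Lemma 5 describes averages over contexts. With large domains, a prescribed profile can be made to control every single context. The next lemma is proved in Appendix A.

**Lemma 10.** *Let $w_1,\dots,w_n$ be reals with $\sum_j|w_j|\le\frac12$, and put $\gamma_m=\sum_jw_j(1-h_m(j))$. For every $\varepsilon>0$ there is a table with $n$ independent attributes, and both groups in every context, such that:*

- *for every $\mathbf B$ of height $m$, $RD(\mathbf B)$ is within $\varepsilon$ of the interval with endpoints $0$ and $\gamma_m$;*
- *$BD(\emptyset)$ is within $\varepsilon$ of $\frac1{2\pi}\arcsin\gamma_n$.*

This allows us to show that the exponent in Thm. 7 is exact.

**Theorem 11.** *Fix $\delta\in(0,1)$ and $\omega'>\omega(\delta)$. For all sufficiently small $\alpha>0$,*
$$\alpha^{\omega'}\le\liminf_{n\to\infty}W(n,\lfloor\delta n\rfloor,\alpha)\le\limsup_{n\to\infty}W(n,\lfloor\delta n\rfloor,\alpha)\le2\,\alpha^{\omega(\delta)}.$$

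*Proof.* For the upper bound, apply Thm. 7 with any $\delta''<\delta$. The binomial tail vanishes as $n\to\infty$. Then let $\delta''\to\delta$.

For the lower bound, choose $\delta'\in(\delta,1)$ with $\omega(\delta')<\omega'$. Put $a=\delta'/(2-\delta')$ and $\lambda=\frac2\pi\ln\frac1\alpha$. The cosine maps the strip $|\mathrm{Re}\,\zeta|<\pi/2$ onto the half-plane $\mathrm{Re}\,y>0$, identifying only $\zeta$ and $-\zeta$. Since $\cosh(\lambda\zeta)$ is even, it is a holomorphic function of $y=\cos\zeta$ on that half-plane. Hence
$$f(\rho)=\alpha\cosh\Big(\lambda\arccos\Big(a\,\frac{1+\rho}{1-\rho}\Big)\Big)$$
is holomorphic on the open unit disc and real on $(-1,1)$. It has three properties:

- $|f|\le\alpha e^{\lambda\pi/2}=1$ on the disc;
- $|f|\le\alpha$ on $[1-\delta',1)$, because there $y\ge1$ and $\zeta$ is purely imaginary;
- $f(0)=\alpha\cosh(\lambda\arccos a)\ge\frac12\alpha^{\omega(\delta')}$.

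The Taylor coefficients $f_j$ are real, and $|f_j|\le1$ by Cauchy's estimate. Put $\theta=(1-\delta')/(1-\delta)<1$ and $w_j=-\frac{1-\theta}4f_j\theta^j$ for $j\ge1$. Then $\sum_j|w_j|\le\frac14$, and
$$H(\rho):=\sum_{j\ge1}w_j(1-\rho^j)=\frac{1-\theta}4\big(f(\theta\rho)-f(\theta)\big).$$
Therefore $|H|\le\alpha/2$ on $[1-\delta,1]$. For small $\alpha$ we also have $H(0)\ge\frac{1-\theta}{16}\alpha^{\omega(\delta')}$.

Define $\gamma_m$ from $w_1,\dots,w_n$ as in Lemma 10. For fixed $j$, $h_m(j)-(1-m/n)^j\to0$ uniformly in $m$ as $n\to\infty$. Since the $w_j$ are absolutely summable, $\max_m|\gamma_m-H(1-m/n)|\to0$. So, for large $n$, we have $|\gamma_m|\le3\alpha/4$ for all $m\le\delta n$, and $\gamma_n\ge H(0)/2$. Lemma 10 with small $\varepsilon$ yields an $(\alpha,\lfloor\delta n\rfloor)$-protective table with $BD(\emptyset)\ge H(0)/16$. This exceeds $\alpha^{\omega'}$ for small $\alpha$. □

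For instance, $\omega(\frac23)=\frac13$. With many independent attributes, protection up to two thirds of the full height guarantees about $2\alpha^{1/3}$ overall, and no higher power of $\alpha$.

The linear term in Thm. 8 is also unavoidable, however small the positive threshold.

**Theorem 12.** *For every $\alpha>0$ and $1\le k<n$ there is a one-sidedly $(\alpha,k)$-protective table with $n$ independent attributes and $BD(\emptyset)\ge(1-k/n)/26$.*

*Proof.* In Lemma 10 take $w_1=\frac14$, $w_n=-\frac k{4n}$, and all other $w_j=0$. Then $\gamma_0=0$, and $\gamma_m=\frac{m-k}{4n}$ for $m\ge1$. Thus $RD\le\varepsilon$ up to height $k$, while $BD(\emptyset)\ge\frac{1-k/n}{8\pi}-\varepsilon$. Take $\varepsilon$ small. □

The choice between a signed measure and its absolute value is therefore decisive here. Take $k=\lfloor n/2\rfloor$ with $n$ large. The two-sided guarantee tends to zero with $\alpha$, and the one-sided guarantee stays above a positive constant.

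## 5 Dependent attributes

### 5.1 Generalization of exact parity

We now drop independence, and measure dependence by a standard parameter.

**Definition 13.** The *Poincaré constant* of a table is the least $\kappa\ge1$ such that, for all real functions $f$ of $X$,
$$\mathrm{Var}\,f\le\kappa\sum_{i=1}^n\mathbb E\,\mathrm{Var}(f\mid X_{-i}).$$
It is $\infty$ if there is no such constant.

Independent attributes have $\kappa=1$, by the Efron–Stein inequality [6]. The constant stays bounded as $n$ grows under a uniform Dobrushin condition of weak dependence [24]. It is finite exactly when the values of $X$ occurring in the table are connected by changes of one attribute at a time.

Lemma 5 is no longer available. We use instead the fact that exact parity forces a product structure inside each low context. The next lemma is known in substance. Geiger and Heckerman [7] proved it for strictly positive binary distributions, and the algebraic argument is the commutator criterion of Shpilka and Volkovich [20]. We include a proof of the form we need.

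**Lemma 14.** *Suppose that $BD(\mathbf B)=0$ for every itemset of a table, disjunctive items included. Then the PND attributes can be partitioned into possibly empty sets $I,J$ such that $(G,X_I)$ is independent of $(D,X_J)$.*

*Proof.* For each attribute $i$, introduce a block of variables $z_{i,v}$, one for each value $v$. For $g,d\in\{-1,1\}$, let
$$F_{g,d}=\sum_x\Pr[G=g,D=d,X=x]\prod_iz_{i,x_i},\qquad\Phi=F_{1,1}F_{-1,-1}-F_{1,-1}F_{-1,1}.$$
A 0/1 assignment to the variables describes an itemset $\mathbf B$ with disjunctive items. At that assignment, $\Phi$ equals $\Pr[\mathbf B]^2BD(\mathbf B)/4$, or $0$ if the cover is empty. So $\Phi$ vanishes at all 0/1 points. It is a quadratic form in each block, and a quadratic form vanishing on all 0/1 vectors is zero. Applying this to one block at a time gives $\Phi\equiv0$.

A non-zero singular $2\times2$ matrix over a unique factorization domain is an outer product. Indeed, divide a non-zero row by the gcd of its entries. The other row is then a multiple of the result. Thus $F_{g,d}=U_gV_d$ for some polynomials $U_g,V_d$.

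Every non-zero $F_{g,d}$ is homogeneous of degree 1 in each block, and factors of homogeneous polynomials are homogeneous. So, in each block, either all non-zero $U_g$ have degree 1 and all non-zero $V_d$ have degree 0, or the reverse holds. Let $I$ collect the blocks of the first kind, and $J$ the others. Comparing coefficients expresses $\Pr[G=g,D=d,X=x]$ as a function of $(g,x_I)$ times a function of $(d,x_J)$. □

We apply the lemma only inside contexts of height at most $k$. The partition may differ from one context to another, and the whole table need not split.

**Theorem 15.** *Let a table have Poincaré constant $\kappa<\infty$ and be $(0,k)$-protective, disjunctive items included. Then*
$$|\varphi(\emptyset)|\le2\exp\big(-2k/\sqrt{\kappa n}\big).$$

*Proof.* Work with functions of $X$, under the inner product $\langle f,f'\rangle=\mathbb E[ff']$. Let $u=\mathbb E[G\mid X]$ and $v=\mathbb E[D\mid X]$. Let $E_if=\mathbb E[f\mid X_{-i}]$, which is an orthogonal projection. We claim that, for all $0\le m\le k$ and all indices $i_1,\dots,i_m$,
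$$\langle u,E_{i_1}\cdots E_{i_m}v\rangle=\mathbb E[GD].\tag{4}$$

Let $T=\{i_1,\dots,i_m\}$, and let $\mathbf B$ fix all the attributes outside $T$. Every refinement of $\mathbf B$ has height at most $k$. So Lemma 14 applies to its cover and gives a partition $T=I\cup J$. On this cover, $u$ is a function of $X_I$ and $v$ is a function of $X_J$.

For $i\in T$, the operator $E_i$ acts within the cover and preserves means there. If $i\in I$, it fixes every function of $X_J$. If $i\in J$, it maps functions of $X_J$ to functions of $X_J$, because $X_I$ and $X_J$ are independent. So, on the cover, $E_{i_1}\cdots E_{i_m}v$ is a function of $X_J$ with the same mean as $v$. By independence,
$$\mathbb E[u\cdot E_{i_1}\cdots E_{i_m}v\mid\mathbf B]=\mathbb E[G\mid\mathbf B]\;\mathbb E[D\mid\mathbf B]=\mathbb E[GD\mid\mathbf B].$$
Averaging over $\mathbf B$ proves (4).

Put $P=\frac1n\sum_iE_i$, $\bar u=u-\mathbb Eu$ and $\bar v=v-\mathbb Ev$. By (4), $\langle\bar u,P^m\bar v\rangle=BD(\emptyset)$ for all $m\le k$. Hence, for every polynomial $r$ of degree at most $k$,
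$$\langle\bar u,r(P)\bar v\rangle=r(1)\,BD(\emptyset).$$
Let $\tau=1/(\kappa n)<1$. The operator $P$ is self-adjoint and positive semidefinite, and $\langle f,f-Pf\rangle=\frac1n\sum_i\mathbb E\,\mathrm{Var}(f\mid X_{-i})$. Its spectrum on functions of mean zero therefore lies in $[0,1-\tau]$.

Take $r(t)=\mathcal T_k\big(\frac{2t}{1-\tau}-1\big)$, where $\mathcal T_k$ is the Chebyshev polynomial of the first kind. Then $|r|\le1$ on that spectrum, so $|r(1)BD(\emptyset)|\le\sqrt{\mathrm{Var}\,G\;\mathrm{Var}\,D}$. The result follows from
$$r(1)=\mathcal T_k\Big(\frac{1+\tau}{1-\tau}\Big)\ge\frac12\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^k\ge\frac12e^{2k\sqrt\tau}.\qquad□$$

### 5.2 The scale is optimal

**Theorem 16.** *Let $b$ divide $n$, and put $\kappa=(b+1)/2$. There is a table with $n$ binary attributes and Poincaré constant at most $\kappa$ that is $(0,k)$-protective for every $k\le\sqrt{\kappa n/6}$ and has $BD(\emptyset)>1/60$.*

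*Proof.* Take $n/b$ independent blocks of $b$ attributes with values in $\{0,1\}$. In each block, draw a bias uniformly from $[0,1]$ and toss $b$ coins with that bias. The resulting probabilities are rational, and the sum of a block is uniform on $\{0,\dots,b\}$.

Consider one block. By Laplace's rule of succession, $E_ix_i=(1+\sum_{j\ne i}x_j)/(b+1)$. Let $\mathcal L=\sum_i(\mathrm{Id}-E_i)$. For a monomial $x^S=\prod_{i\in S}x_i$ of degree $d$,
$$\mathcal Lx^S=d\,x^S-\frac1{b+1}\sum_{i\in S,\ j\notin S}x^{(S\setminus\{i\})\cup\{j\}}+\text{terms of lower degree}.$$
So $\mathcal L$ is block triangular with respect to degree. The sum above is the adjacency operator of a $d(b-d)$-regular graph. Hence the eigenvalues in degree $d\ge1$ are at least
$$d-\frac{d(b-d)}{b+1}=\frac{d(d+1)}{b+1}\ge\frac1\kappa .$$
Since $\mathcal L$ is self-adjoint, one block satisfies the inequality of Def. 13 with constant $\kappa$. The Efron–Stein inequality across blocks extends it to $X$.

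The variable $M=\sum_iX_i-n/2$ is symmetric, with variance $\sigma^2=n(b+2)/12>\kappa n/6$. Uniform distributions on $\{0,\dots,b\}$ have kurtosis below 3, so $\mathbb EM^4\le3\sigma^4$. By the Paley–Zygmund inequality, $\Pr[|M|\ge\sigma/2]\ge3/16$. The sets $Y=\{M\ge\sigma/2\}$ and $Z=\{M\le-\sigma/2\}$ thus have probability at least $3/32$ each, and their Hamming distance is at least $\sigma>k$. Ex. 4 with $\eta=\frac14$ gives $BD(\emptyset)\ge2(3/32)^2>1/60$. □

## 6 Related work

**Generalization and non-discrimination.** The closest work is [18], which shows by example that protection at height 0 does not generalize. Hajian and Domingo-Ferrer [9] observe that generalizing attribute values can destroy α-protection. Kearns et al. [11] study how fairness for large groups can conceal unfairness in their intersections. Molina and Loiseau [15] bound intersectional unfairness by marginal unfairness and measures of dependence. These last two works concern the passage from coarse groups to fine ones, over several protected attributes. We are not aware of an earlier bound on overall discrimination in terms of protection up to a given height.

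**Simpson's paradox and collapsibility.** Classical results give conditions under which pooling preserves an association [8, 21, 23]. Sensitivity analysis bounds the distortion by the strength of the confounder's associations with the two variables [5]. Our hypotheses place no bound on those associations. The splitting theorem of [7] assumes independence of $G$ and $D$ at all heights, including the whole table, which is the case we want to deduce.

**Polynomial and complex-analytic methods.** The scale $\sqrt n$ for the polynomial problem behind (2) goes back to Linial and Nisan [14], and the error $e^{-\Theta(k^2/n)}$ to [3, 10]. Polynomials of a local operator were used to show that distant sets cannot both be large by Chung, Grigor'yan and Yau [4], Kuwahara et al. [12], and Anshu and Metger [1]. In our setting, distant sets correspond to the special tables of Ex. 4. Thms. 6 and 15 apply to every table with local parity under their assumptions on $X$, including tables where the group share and the decision rate both vary within one low context. For dependent attributes, the step that makes this possible is identity (4).

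Bounding an analytic function at $0$ by its values near $1$ is a technique of Borwein, Erdélyi and Kós [2]. Our uses of the three-lines theorem and of dilation in Thms. 7 and 11 follow the approach of Polyanskiy, Suresh and Wu [17] to population recovery. We claim no novelty for these analytic tools. The contribution lies in the generalization theorems and in the tables showing that they are sharp.

## 7 Conclusions

Two-sided α-protection has an approximate generalization property when the attributes are independent. Exact parity generalizes from heights of order $\sqrt n$. A threshold $\alpha$ at a fraction $\delta$ of the full height generalizes, for many attributes, with exponent $\omega(\delta)$. With dependent attributes, exact parity (disjunctive items included) generalizes from heights of order $\sqrt{\kappa n}$. None of these scales or exponents can be improved in the worst case.

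The results are structural. They do not make auditing faster, since low contexts are numerous. They are informative for dense tables and for population distributions, to which the proofs of the upper bounds apply unchanged. A sparse sample typically has $\kappa=\infty$.

Two questions remain open. First, we have not proved an analogue of Thm. 7 for $\alpha>0$ that assumes only a bound on $\kappa$. Second, Ex. 4 shows that concentration of measure for $X$ is necessary for exact parity to generalize. We do not know whether it is also sufficient.

## References

[1] A. Anshu and T. Metger. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. In *Proc. of ITCS*, 2023. arXiv:2209.02715.

[2] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79(1):22–46, 1999.

[3] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proc. of FOCS*, 1999.

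[4] F. R. K. Chung, A. Grigor'yan, and S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Advances in Mathematics*, 117:165–178, 1996.

[5] P. Ding and T. J. VanderWeele. Sensitivity analysis without assumptions. *Epidemiology*, 27(3):368–377, 2016.

[6] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[7] D. Geiger and D. Heckerman. Dependence and relevance: A probabilistic view. Manuscript, 1993. arXiv:1611.02126.

[8] I. J. Good and Y. Mittal. The amalgamation and geometry of two-by-two contingency tables. *Annals of Statistics*, 15(2):694–711, 1987.

[9] S. Hajian and J. Domingo-Ferrer. A study on the impact of data anonymization on anti-discrimination. In *Proc. of the IEEE ICDM Workshops*, pages 352–359, 2012.

[10] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4):465–477, 1996.

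[11] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *Proc. of ICML*, 2018.

[12] T. Kuwahara, I. Arad, L. Amico, and V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Science and Technology*, 2:015005, 2017.

[13] N. Li, T. Li, and S. Venkatasubramanian. t-closeness: Privacy beyond k-anonymity and l-diversity. In *Proc. of ICDE*, pages 106–115, 2007.

[14] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

[15] M. Molina and P. Loiseau. Bounding and approximating intersectional fairness through marginal fairness. arXiv:2206.05828, 2022.

[16] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[17] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Proc. of COLT*, 2017. arXiv:1702.05574.

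[18] S. Ruggieri. Using t-closeness anonymity to control for non-discrimination. *Transactions on Data Privacy*, 7(2):99–129, 2014.

[19] S. Ruggieri, D. Pedreschi, and F. Turini. Data mining for discrimination discovery. *ACM Trans. on Knowledge Discovery from Data*, 4(2):Article 9, 2010.

[20] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In *Proc. of ICALP*, 2010.

[21] E. H. Simpson. The interpretation of interaction in contingency tables. *J. Royal Statistical Society B*, 13(2):238–241, 1951.

[22] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[23] A. S. Whittemore. Collapsibility of multidimensional contingency tables. *J. Royal Statistical Society B*, 40(3):328–340, 1978.

[24] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability*, 34(5):1960–1989, 2006.

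## A Appendix

We use Plackett's identity [16]. For a standard bivariate normal pair $(U,V)$ with correlation $\varrho\in(-1,1)$, the derivative of $\Pr[U>s,V>t]$ with respect to $\varrho$ is the density at $(s,t)$. That density is at most $1/(2\pi\sqrt{1-\varrho^2})$, with equality at the origin. Integrating from correlation $0$ gives the following fact.

$(*)$ For a normal pair with any means, positive variances and correlation $\varrho\in(-1,1)$, the covariance of $\mathrm{sgn}\,U$ and $\mathrm{sgn}\,V$ lies between $0$ and $\frac2\pi\arcsin\varrho$. It equals the latter when both means are zero.

*Proof of Lemma 10.* Let $X$ be uniform on $\mathbb Z_K^n$, for a large integer $K$. Take independent standard normal variables $\xi_{S,y}$, for non-empty $S\subseteq\{1,\dots,n\}$ and $y\in\mathbb Z_K^S$, and $\xi'_x,\xi''_x$, for $x\in\mathbb Z_K^n$. Put $c_S=\big(|w_{|S|}|/\binom n{|S|}\big)^{1/2}$ and $\nu=(1-\sum_j|w_j|)^{1/2}$. Define
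$$U(x)=\sum_Sc_S\,\xi_{S,x_S}+\nu\xi'_x,\qquad V(x)=\sum_S\mathrm{sgn}(w_{|S|})\,c_S\,\xi_{S,x_S}+\nu\xi''_x .$$
Each outcome of the normal variables defines a table. Given $X=x$, let $G$ and $D$ be independent, with means $\frac12\mathrm{sgn}\,U(x)$ and $\frac12\mathrm{sgn}\,V(x)$. Every context then has $q\in[\frac14,\frac34]$. Moreover, $BD(\mathbf B)$ is one quarter of the covariance of $\mathrm{sgn}\,U(x)$ and $\mathrm{sgn}\,V(x)$ over the points $x$ satisfying $\mathbf B$. At height 0 it vanishes, as required.

Fix $\mathbf B$ with a set $T$ of $m\ge1$ free attributes. Condition on the variables $\xi_{S,x_S}$ with $S\cap T=\emptyset$, which are common to all points of $\mathbf B$. The pairs $(U(x),V(x))$, for $x$ satisfying $\mathbf B$, then share one non-degenerate normal law. Its two variances are equal and at least $\nu^2\ge\frac12$. Its covariance is
$$\sum_{S\cap T\ne\emptyset}w_{|S|}\Big/\binom n{|S|}=\gamma_m .$$
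Let $C_{\mathbf B}$ be the covariance of the two signs under this law. By $(*)$ and $\frac2\pi|\arcsin\varrho|\le|\varrho|$, it lies between $0$ and $2\gamma_m$. For $\mathbf B=\emptyset$, the means are 0 and the variances are 1, so $C_\emptyset=\frac2\pi\arcsin\gamma_n$.

It remains to compare the table with these laws. Partition the points of $\mathbf B$ into lines $\{x+t\mathbf 1_T:t\in\mathbb Z_K\}$, where $\mathbf 1_T$ is the indicator vector of $T$. Two points of a line differ in every coordinate of $T$. So the $K$ pairs $(U(x),V(x))$ on a line are conditionally independent.

Consider the averages of $\mathrm{sgn}\,U$, $\mathrm{sgn}\,V$ and their product along a line. By Hoeffding's inequality, the probability that one of them deviates from its conditional mean by more than $\varepsilon$ is at most $6e^{-K\varepsilon^2/2}$. Over all itemsets there are at most $(2K)^n$ lines. So, for large $K$, some outcome has no such deviation on any line.

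For that outcome, the three averages over any context of positive height are also within $\varepsilon$ of their conditional means. Hence $|BD(\mathbf B)-C_{\mathbf B}/4|\le3\varepsilon/4$. Taking $\mathbf B=\emptyset$ gives the second claim. Dividing by $4q(1-q)\in[\frac34,1]$ gives the first. □
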